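# A Short Convergence Proof for MAXQ-Q Learning with State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of Dietterich's theorem that MAXQ-Q learning converges with probability 1 to the recursively optimal policy under five kinds of state abstraction. The proof divides the error in each table by the largest error seen so far and takes an upper limit. That limit satisfies a Bellman inequality with no rewards, so it is zero. This one argument establishes both boundedness and convergence, for both completion functions, in discounted and episodic problems. The only probabilistic limit theorem it needs is martingale convergence. Two of the original hypotheses, that the tables stay bounded and that the exploration policy is abstract, turn out to be unnecessary. Four details of the original formulation require care, and the paper shows by example that the theorem fails if they are read otherwise.

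## 1 Introduction

An agent that divides a large task into subtasks would like to learn all of the subtasks at once. This is hard to analyze, because each subtask must then learn from actions whose behavior is still changing. Dietterich (1999) showed that simultaneous learning succeeds in the MAXQ framework. His main result (Theorem 4 there, which includes his Theorem 3 and Corollary 1) is that MAXQ-Q converges to a recursively optimal policy, even when subtasks ignore parts of the state.

The only proofs we know are the original one and its later versions (Dietterich, 2000a, 2000b). They rest on a general theorem about perturbed asynchronous stochastic approximation (Bertsekas & Tsitsiklis, 1996, Proposition 4.5). Manenti and Iannelli (2025) analyze a different hierarchical algorithm, Feudal Q-learning, using two-timescale stochastic approximation. The present proof keeps Dietterich's induction from the leaves to the root, but it needs no such theory. It must deal with three issues.

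The first issue is that the children of a node keep learning while the node samples them. We need only one fact about these samples: weighted by the learning rates, their outcomes occur with the correct limiting frequencies. This fact concerns random variables in $[0,1]$, and the parent's estimates do not appear in it. Such frequencies underlie the action-replay proof for flat Q learning (Watkins & Dayan, 1992; Regehr & Ayoub, 2021).

The second issue is that estimates are updated from other estimates. The usual treatment constructs a weighted norm in which the Bellman operator contracts, proves boundedness by rescaling, and then traps the iterates in a sequence of shrinking boxes (Tsitsiklis, 1994; see also Jaakkola, Jordan, & Singh, 1994). Lemma 5 replaces these three steps with a single upper limit, and this is the main simplification.

Lemma 5 has several precedents besides rescaling. Comparing the algorithm with an iteration that is fed the optimal values is the method of Szepesvári and Littman (1999). Kara and Yüksel (2023) make this comparison path by path, without a separate boundedness proof. Their result is for discounted problems with rates $1/n$, and it retains the shrinking boxes. Passing a monotone equation to an upper limit is familiar from Barles and Souganidis (1991).

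The third issue is state abstraction. The original development treats the algorithm without pseudo-rewards, then with them, and then with abstraction. Here one pass suffices, because states that share a table entry have the same limiting frequencies.

Sections 2 through 4 define the problem, the algorithm, and the abstractions. Section 5 proves the theorem. Section 6 justifies our reading of four details: the learning-rate clock, the treatment of ties, the value reported to a parent, and all-states updating. The last of these appears in the original pseudo-code but not in the original proofs. We exclude it because the theorem is false with it.

## 2 Formal Definitions

### 2.1 Markov Decision Problems and MAXQ Graphs

Let $M$ be a Markov decision problem with a finite state set $S$, finitely many actions, and rewards of finite variance. In the *discounted* case, $\gamma<1$. In the *episodic* case, $\gamma=1$ and every deterministic stationary policy is *proper*: from every state, it has positive probability of reaching a zero-reward absorbing state. The following standard fact lets us treat the two cases together.

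**Lemma 1.** *There are numbers $\rho_m\to0$ such that, after any history and however actions are chosen,*
$$\gamma^m\Pr(\text{the state after $m$ more actions is not absorbing})\le\rho_m .$$

**Proof:** If $\gamma<1$, take $\rho_m=\gamma^m$. Otherwise let $D_0$ be the set of absorbing states. Form $D_{k+1}$ by adding to $D_k$ each state in which every action has positive probability of leading into $D_k$. These sets stop growing by $k=|S|$. Each state outside the final set has an action that surely stays outside it, so by properness the final set is $S$. Hence any $|S|$ consecutive actions lead to absorption with probability at least $p^{|S|}$, where $p$ is the smallest positive transition probability. Take $\rho_m=(1-p^{|S|})^{\lfloor m/|S|\rfloor}$. **Q.E.D.**

A *MAXQ graph* is a finite rooted acyclic graph whose leaves are the primitive actions. Different parameter bindings of a subtask count as different nodes. Each composite node $i$ has

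- a set $T_i$ of terminal states, which includes the absorbing states;
- a pseudo-reward $\tilde R_i(s)$ for each $s\in T_i$;
- a nonempty set $A_i(s)$ of available children in each *active* state $s\in S_i=S\setminus T_i$.

A composite child is available only where it is active.

A call of a leaf executes one action. A call of node $i$ calls children, one after another, until one of them returns in $T_i$. When the root returns, a new episode starts. The *result* of a call is the pair $(s',N)$, where $s'$ is the final state and $N\ge1$ is the number of primitive actions used. If $\gamma<1$, a call may never return, and it then contributes 0 to any expression containing the factor $\gamma^N$.

### 2.2 The Recursively Optimal Policy

Fix an order on the nodes. The word "first" will refer to this order. The ordered recursively optimal policy $\pi^*$ is defined from the leaves upward. Let $V^*(a,s)$ be the expected discounted reward, without pseudo-rewards, of a call of $a$ in $s$ under $\pi^*$.

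Suppose $\pi^*$ is defined below node $i$. For $f:S\to\mathbb R$ and $a\in A_i(s)$, put
$$(P_if)(s,a)=E\big[\gamma^Nf(s')\big],$$
where $(s',N)$ is the result of calling $a$ in $s$ under $\pi^*$. The optimality equations at $i$ are
$$\tilde C^*(i,\cdot,\cdot)=P_i\tilde V^*(i,\cdot),\qquad \tilde V^*(i,s)=\max_{a\in A_i(s)}\big[V^*(a,s)+\tilde C^*(i,s,a)\big],\tag{1}$$
with $\tilde V^*(i,\cdot)=\tilde R_i$ on $T_i$. Write $\tilde Q^*(i,s,a)$ for the expression in brackets, and let $\pi_i^*(s)$ be its first maximizer. The values of this policy without pseudo-rewards satisfy
$$C^*(i,\cdot,\cdot)=P_iV^*(i,\cdot),\qquad V^*(i,s)=V^*(\pi_i^*(s),s)+C^*(i,s,\pi_i^*(s)),\tag{2}$$
with $V^*(i,\cdot)=0$ on $T_i$.

Define $(L_if)(s)=\max_a(P_if)(s,a)$ on $S_i$, and $L_if=0$ on $T_i$. Suppose $f\ge0$ vanishes on $T_i$. Then $L_i^kf$ is the expected discounted value of $f$ after $k$ suitably chosen calls, counted as 0 if $i$ terminates sooner. Since $k$ calls use at least $k$ primitive actions, Lemma 1 gives, in the maximum norm,
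$$\|L_i^kf\|\le\rho_k\|f\|.\tag{3}$$

One sweep of value iteration for (1) or (2) turns a difference $g$ between two candidate value functions into a difference bounded by $L_i|g|$. By (3), sufficiently many sweeps form a contraction. So each system has exactly one solution, and value iteration converges to it.

## 3 The MAXQ-Q Learning Algorithm

Let $t$ count elementary steps (choices of a child, primitive actions, and table updates), and let $\mathcal F_t$ be the history before step $t$. The algorithm stores a table $V_t(a,s)$ at each leaf, and tables $\tilde C_t(i,s,a)$ and $C_t(i,s,a)$ at each composite node. Initial values are arbitrary. Section 4 will allow entries to be shared, fixed at zero, or omitted.

For $s\in S_i$, let $a_t^*=a_t^*(i,s)$ be the first maximizer of
$$\tilde Q_t(i,s,a)=V_t(a,s)+\tilde C_t(i,s,a),$$
and define
$$\tilde V_t(i,s)=\tilde Q_t(i,s,a_t^*),\qquad V_t(i,s)=V_t(a_t^*,s)+C_t(i,s,a_t^*).$$
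On $T_i$, set $\tilde V_t(i,\cdot)=\tilde R_i$ and $V_t(i,\cdot)=0$.

Node $i$ chooses children from an exploration policy $\pi_t(\cdot\mid i,s)$, which may depend on the whole history. Every update has the form
$$\text{entry}:=(1-\alpha)\cdot\text{entry}+\alpha\cdot\text{target}.$$

- When leaf $a$ is executed in $s$, the target for $V(a,s)$ is the reward received.
- When node $i$ calls $a$ in $s$ and obtains $(s',N)$, the targets for $\tilde C(i,s,a)$ and $C(i,s,a)$ are $\gamma^N\tilde V_t(i,s')$ and $\gamma^NV_t(i,s')$, respectively.

With zero pseudo-rewards and $\tilde C_0=C_0$, this is Dietterich's MAXQ-0 algorithm.

For a given entry, number the calls that update it $n=1,2,\dots$. The rate $\alpha_n\ge0$ must be determined when call $n$ begins. With probability 1, we require
$$\sum_n\alpha_n^2\le\text{a fixed constant},\qquad \sum_n\alpha_n=\infty\ \text{ if there are infinitely many calls}.\tag{4}$$

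An entry that is updated only finitely often cannot be expected to reach its correct value. The next definition identifies the states that do not depend on such entries.

**Definition 1.** On a given run, state $s$ is *live* at leaf $a$ if the entry for $V(a,s)$ is updated infinitely often. A state $s\in S_i$ is *live* at composite node $i$ if, for every $a\in A_i(s)$, it is live at $a$ and the entries for $(i,s,a)$ are either fixed at zero or updated infinitely often.

**Definition 2.** The exploration policy is *ordered GLIE* (greedy in the limit with infinite exploration) if the following hold with probability 1 at every composite node $i$.

- **(a)** If $i$ acts in $s$ infinitely often, it chooses every child in $A_i(s)$ infinitely often there.
- **(b)** For live $s$, the probability that $\pi_t$ assigns to the maximizers of $\tilde Q_t(i,s,\cdot)$ tends to 1.
- **(c)** For live $s$, if $\tilde Q_t(i,s,\cdot)$ converges, then the probability assigned to the first maximizer of its limit tends to 1.

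Clause (c) says that the limiting policy breaks ties by the fixed order. It follows from (b) when the limit has no ties. By (a) and induction from the leaves, *every state in which a node acts infinitely often is live at that node.*

## 4 State Abstraction

Let $S$ be the product of the ranges of finitely many state variables. Composite node $i$ ignores a set $Y_i$ of variables, and $\chi_i(s)$ lists the values of the others. A function of the state is *$i$-abstract* if it depends only on $\chi_i(s)$. Since the node sees only $\chi_i(s)$, its termination predicate and its sets $A_i(s)$ are $i$-abstract. A hierarchical policy $\pi$ is *abstract* if each $\pi_j$ is $j$-abstract.

We state Dietterich's five conditions only in the strength that we need.

1. **Max Node Irrelevance.** The pseudo-reward $\tilde R_i$ is $i$-abstract. Under any abstract policy below $i$, the expected discounted reward of calling a child in $s$, and the distribution of $(\chi_i(s'),N)$, depend on $s$ only through $\chi_i(s)$. (The original product form implies the latter by summing over the ignored variables.)
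2. **Leaf Irrelevance.** States that share an entry at a leaf have the same expected reward for that action.
3. **Result Distribution Irrelevance.** The entries for child $a$ of $i$ ignore the variables in $Y_i$ and in a further set $Y_{ia}$. Under any abstract policy, changing the variables in $Y_{ia}$ does not change the distribution of $(s',\gamma^N)$ for a call of $a$.
4. **Termination.** The entries for $(i,s,a)$ may be fixed at zero if a call of $a$ in $s$ can return only in states of $T_i$ with zero pseudo-reward. By (1) and (2), zero is then their correct value.
5. **Shielding.** Entries may be omitted for states in which the termination predicates prevent the node from being executed. The algorithm never consults these entries.

**Lemma 2.** *At each composite node $i$:*

*(i) if $f$ is $i$-abstract, then $(P_if)(s,a)$ does not depend on the variables in $Y_i\cup Y_{ia}$;*

*(ii) $\tilde V^*(i,\cdot)$, $\pi_i^*$, and $V^*(i,\cdot)$ are $i$-abstract.*

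**Proof:** By induction, $\pi^*$ is abstract below $i$, so Conditions 1 and 3 apply to it. Changing the variables in $Y_i$ and then those in $Y_{ia}$ proves (i). By (i) and Condition 1, value iteration for (1), started from zero on $S_i$, produces only $i$-abstract functions. Hence $\tilde V^*$, $\tilde Q^*$, and the first maximizer $\pi_i^*$ are $i$-abstract. The same reasoning now applies to (2). **Q.E.D.**

## 5 Convergence of MAXQ-Q

**Theorem 1.** *Let $M$ be discounted, or episodic with all deterministic policies proper. Run MAXQ-Q on a MAXQ graph with arbitrary pseudo-rewards and with state abstractions satisfying Conditions 1–5. Suppose the learning rates satisfy (4) and the exploration policy is ordered GLIE. Then with probability 1, for every node $i$ and every state $s$ live at $i$,*
$$V_t(i,s)\to V^*(i,s).$$
*If $i$ is composite, then also, for all $a\in A_i(s)$,*
$$\tilde C_t(i,s,a)\to\tilde C^*(i,s,a),\qquad C_t(i,s,a)\to C^*(i,s,a),\qquad \pi_t(\pi_i^*(s)\mid i,s)\to1 .$$

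The original proof presupposes that every stored entry is updated infinitely often. In that case, the conclusion holds wherever the tables are defined.

We prove the theorem with three lemmas. The first two contain all of the remaining probability, and the third concerns a single run.

### 5.1 Running Averages

Fix an entry, and define the running average of a sequence $y_1,y_2,\dots$ by
$$\langle y_k\rangle_0=0,\qquad \langle y_k\rangle_n=(1-\alpha_n)\langle y_k\rangle_{n-1}+\alpha_ny_n .$$
Suppose there are infinitely many calls. By (4), $\prod_{k\ge n}(1-\alpha_k)=0$ for every $n$, so the starting value and any finite number of inputs affect the average only by $o(1)$. In particular, the entry equals the running average of its targets up to $o(1)$.

On each run we may therefore discard the finitely many initial terms up to the last one with $\alpha_n>1$. The average then has nonnegative weights, each of which tends to 0 and whose sum tends to 1. So it is linear, it is monotone, and it preserves limits. The following strong law is classical.

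**Lemma 3.** *Let $Z_n$ be determined by the end of call $n$. Given the history when that call begins, suppose it has mean $\mu_n$ and uniformly bounded variance. With probability 1, if there are infinitely many calls and $\mu_n\to\mu$, then $\langle Z_k\rangle_n\to\mu$.*

**Proof:** Calls for one entry never overlap, because the graph is acyclic. Hence the partial sums of $\sum_k\alpha_k(Z_k-\mu_k)$ form a martingale, where calls that never occur contribute zero. By (4) this martingale is bounded in $L^2$, so it converges with probability 1. Its tails $e_n=\sum_{k>n}\alpha_k(Z_k-\mu_k)$ tend to 0, and
$$\langle Z_k\rangle_n+e_n=(1-\alpha_n)\big(\langle Z_k\rangle_{n-1}+e_{n-1}\big)+\alpha_n(\mu_n+e_{n-1}).$$
This is the averaging recursion with inputs that tend to $\mu$. **Q.E.D.**

**Lemma 4.** *Suppose Theorem 1 holds at all nodes below $i$. With probability 1, for every entry $(i,s,a)$ that is updated infinitely often, the results $(s_k,N_k)$ of its calls satisfy*
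$$\langle\gamma^{N_k}f(s_k)\rangle_n\to(P_if)(s,a)\quad\text{simultaneously for all $i$-abstract } f.\tag{5}$$

**Proof:** By linearity, it suffices to treat the finitely many indicator functions $f$ of the classes of $\chi_i$.

Call a step a *deviation* if some node $j$ below $i$, in some state $u$, chooses a child other than $\pi_j^*(u)$. Let $\varepsilon_t$ be the probability, given $\mathcal F_t$, that step $t$ is a deviation. If $j$ acts in $u$ infinitely often, then $u$ is live at $j$. So the hypothesis gives $\varepsilon_t\to0$ with probability 1. Following Blackwell and Dubins (1962), put
$$\eta_t=E\Big[\sup_{t'\ge t}\varepsilon_{t'}\ \Big|\ \mathcal F_t\Big].$$
This is a nonnegative supermartingale whose mean tends to 0. Hence $\eta_t\to0$ with probability 1.

Consider a call for our entry that begins at time $t$ in state $u$. Its first $m$ primitive actions (or all of them, if there are fewer) occur within $Km$ steps, where $K$ depends only on the graph. The conditional probability of a deviation during those steps is at most $Km\eta_t$.

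Run beside it an ideal call that follows $\pi^*$, and give the two calls the same transitions until the first deviation. If there is no deviation in those $Km$ steps, the calls have the same value of $\gamma^Nf(s')\mathbf 1\{N\le m\}$. For each call, the remaining part $\gamma^Nf(s')\mathbf 1\{N>m\}$ has expectation in $[0,\rho_m]$ by Lemma 1. Therefore
$$\Big|E\big[\gamma^Nf(s')\mid\mathcal F_t\big]-(P_if)(u,a)\Big|\le Km\eta_t+\rho_m .$$
By Lemma 2, $(P_if)(u,a)=(P_if)(s,a)$. Letting $t\to\infty$ and then $m\to\infty$ shows that the conditional means converge to this number. Now apply Lemma 3. **Q.E.D.**

Because (5) holds for all $i$-abstract $f$ at once, we may choose $f$ after seeing the whole run. The next lemma takes $f$ to be the limiting relative error.

### 5.2 The Limiting Error

Fix a composite node $i$ and a run on which (4), (5), and Definition 2(a) hold. Let $(c,v)$ stand for either $(\tilde C,\tilde V)$ or $(C,V)$, with the argument $i$ suppressed. In both cases, the targets for $c_t$ are $\gamma^Nv_t(s')$, the function $v^*$ is $i$-abstract, $c^*=P_iv^*$, and $v_t=v^*$ on $T_i$. Define
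$$\Delta_t(s)=\max\big\{|c_t(u,a)-c^*(u,a)| : u\text{ live at }i,\ \chi_i(u)=\chi_i(s),\ a\in A_i(u)\big\},$$
where an empty maximum is 0.

**Lemma 5.** *Suppose that*
$$|v_t(s)-v^*(s)|\le\Delta_t(s)+o(1)\quad\text{for every $s$ live at $i$}.\tag{6}$$
*Then $\Delta_t\to0$.*

**Proof:** Put
$$B_t=\max\big(1,\|\Delta_0\|,\dots,\|\Delta_t\|\big),\qquad d(s)=\limsup_{t\to\infty}\frac{\Delta_t(s)}{B_t}.$$
The function $d$ takes values in $[0,1]$, is $i$-abstract, and vanishes on $T_i$. By (6), there are nonnegative numbers $\delta_t\to0$ such that
$$|v_t(s)-v^*(s)|\le B_t\big(d(s)+\delta_t\big)\quad\text{for all live or terminal } s.$$

Take a live state $u$ and a child $a$ whose entry is not fixed at zero. Let its $k$th update occur at time $t_k$, with result $(s_k,N_k)$. Whenever $s_k$ is active, node $i$ acts there next. So all but finitely many of the $s_k$ are live or terminal. Applying (5) to $v^*$ gives, for $t_n<t\le t_{n+1}$,
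$$c_t(u,a)-c^*(u,a)=\Big\langle\gamma^{N_k}\big(v_{t_k}(s_k)-v^*(s_k)\big)\Big\rangle_n+o(1).$$
Divide by $B_t$, use $1\le B_{t_k}\le B_t$, and apply (5) to $d$:
$$\frac{|c_t(u,a)-c^*(u,a)|}{B_t}\le\big\langle\gamma^{N_k}d(s_k)\big\rangle_n+\langle\delta_{t_k}\rangle_n+o(1)\longrightarrow(P_id)(u,a).$$

Entries fixed at zero have no error, and $(P_id)(\cdot,a)$ is $i$-abstract by Lemma 2. Maximizing over $a$ and over the live $u$ in a class therefore gives $d\le L_id$. Since $L_i$ is monotone, (3) yields $d\le L_i^kd\le\rho_k$ for every $k$. Hence $d=0$.

Thus $\|\Delta_t\|/B_t\to0$. From some time on, $\|\Delta_t\|<B_t$, and so $B_t=B_{t-1}$. Therefore $B_t$ is eventually constant, and $\Delta_t\to0$. **Q.E.D.**

### 5.3 Proof of Theorem 1

We use induction from the leaves. At a leaf, Condition 2 says that every target for the entry $V(a,s)$ has conditional mean $V^*(a,s)$, so Lemma 3 applies.

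Let $i$ be composite, and assume the theorem below $i$. Then Lemma 4 gives (5). Also, $V_t(a,s)\to V^*(a,s)$ whenever $s$ is live at $i$ and $a\in A_i(s)$.

First take $(c,v)=(\tilde C,\tilde V)$. For live $s$,
$$|\tilde V_t(i,s)-\tilde V^*(i,s)|\le\max_a|\tilde Q_t(i,s,a)-\tilde Q^*(i,s,a)|\le\Delta_t(s)+o(1).$$
Lemma 5 gives $\tilde C_t\to\tilde C^*$, and hence $\tilde Q_t\to\tilde Q^*$, at live states. By Definition 2(c), $\pi_t(\pi_i^*(s)\mid i,s)\to1$.

By Definition 2(b), the child $\pi_i^*(s)$ must then maximize $\tilde Q_t(i,s,\cdot)$ for all large $t$. Children earlier in the order have strictly smaller limiting values, so eventually $a_t^*(i,s)=\pi_i^*(s)$.

Now take $(c,v)=(C,V)$. For live $s$, large $t$, and $a=\pi_i^*(s)$,
$$|V_t(i,s)-V^*(i,s)|\le|C_t(i,s,a)-C^*(i,s,a)|+|V_t(a,s)-V^*(a,s)|\le\Delta_t(s)+o(1).$$
Lemma 5 gives $C_t\to C^*$ at live states, and the same inequality then gives $V_t(i,s)\to V^*(i,s)$. **Q.E.D.**

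Clause (b) was used only to identify $a_t^*$, and it can be dropped at nodes with zero pseudo-reward. At such nodes $\tilde C^*=C^*$, so the last inequality holds with $a=a_t^*$ as soon as $a_t^*$ is any maximizer of $\tilde Q^*$.

## 6 Discussion: Four Details of the Formulation

At four points, the text of Dietterich (1999) can be read differently from Section 3. In each case we have adopted the reading that his proofs rely on, and the other reading makes the theorem false. The examples below have $\gamma=1$, deterministic actions, correctly initialized leaves, and no state abstraction.

**The learning-rate clock.** The original statement indexes the rates by node, while its proof uses their divergence for each entry, as in (4). Divergence for the node alone is not enough.

Let the root have two actions that end the episode, with rewards 0 and 1 and initial completion values 0 and $-8$. In episode $n\ge1$, use rate $1/(n+1)$ and choose the non-greedy action with probability $1/(n+1)$. The total rate over exploring episodes has mean $\sum_n(n+1)^{-2}<3/4$, so it is at most $3/4$ with positive probability. On that event, the second completion value never exceeds $-2$, and the better action never becomes greedy.

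**Ties.** The order must govern the limiting policy, as in Definition 2(c). It is not enough to break exact ties in the current table. In the preceding problem, give both actions reward 0, use initial completion values 0 and 1, and keep all rates below 1. The second action is then strictly greedy forever, although $\pi^*$ chooses the first.

**The value reported to a parent.** The original text describes $V(i,s)$ as the expected reward of performing subtask $i$. It also says to compute it as in MAXQ-0, which would maximize $V+C$. These differ in the presence of pseudo-rewards, and we have used the former.

Let a subtask have two actions that end the episode, with rewards 0 and 1 and pseudo-rewards 0 and $-2$. The subtask learns to take the first, but maximizing $V+C$ reports the value 1. A parent with an alternative worth $1/2$ then chooses wrongly. (We also read $V_t(a^*,s)$ in line 16 of the original pseudo-code as a misprint for $V_t(a^*,s')$.)

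**All-states updating.** The original pseudo-code applies each update to every state visited during a call. The original proofs analyze only the update at the starting state, which is also how Dietterich (2000a) defines MAXQ-Q. The additional updates can be biased in a hierarchy with three composite levels.

Let episodes start in $u$ or $v$ with equal probability, and let the root have pseudo-rewards 0 and $-1$ at absorbing states $w$ and $w'$. The root has a child $j$ that earns no real reward. In $v$, node $j$ can only move to $w$. In $u$, it can only call a subtask that moves through $v$ to $w'$. The root must call $j$ in $u$. In $v$ it has one alternative, a move to $w$ with reward $-1/4$.

Then $\tilde C^*(\text{root},v,j)=0$, and $j$ is optimal in $v$. But every episode that starts in $u$ gives this entry the target $-1$. With rates $1/n$, its upper limit is at most $-1/2$, so the root settles on the inferior action.

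## 7 Concluding Remarks

The convergence of MAXQ-Q follows from two facts. Once the children of a node converge, the weighted frequencies of their outcomes are correct in the limit. Given those frequencies, the limiting relative error at the node satisfies $d\le L_id$ and must vanish.

The argument also shows which hypotheses matter. Boundedness of the tables is a consequence and need not be assumed. The abstraction conditions are used only for the policy $\pi^*$. Exploration matters only through its coverage and its limit, so it may depend on variables that the tables ignore.
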